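\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\VV}{\mathrm{V}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\treg}{\hat t_{\mathrm{Reg}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Asymptotic Unbiasedness for\\
Regression-Assisted Off-Policy Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the regression-assisted doubly robust (DR) estimator,
which \citet{liu2023} proposed for reusing old data in off-policy policy
evaluation. Their main theorem says that its bias is $O(n^{-1})$ and that, to
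first order, estimating the regression coefficient does not change its
variance. The difficulty is that the estimator inverts a random matrix, which
can be nearly singular. We give a short, self-contained proof in which this
inverse never appears. A sign argument borrowed from numerical linear algebra
bounds the fitted coefficient over all samples, and the normal equations then
bound the linearization error on every sample. No Taylor expansion or
concentration inequality is needed. The same bound yields consistency of the
variance estimator and the large sample confidence interval.
\end{abstract}

\section{INTRODUCTION}

In off-policy policy evaluation (OPE), data logged under one policy are used to
estimate the value of another. Importance sampling (IS) does this without bias,
and the doubly robust (DR) estimator \citep{dudik2011} uses a reward prediction
to reduce the variance. When rewards drift over time, a prediction learned from
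old data can be poor. \citet{liu2023} therefore recalibrate it by a regression
on the new data, following the generalized regression estimator of survey
sampling \citep{cassel1976,sarndal1992}. Their main result (their Theorem~2)
gives the order of the bias and the asymptotic variance of the resulting
estimator. Their Theorem~3 supplies a confidence interval (CI).

The main result concerns moments, so it depends on every possible sample,
including rare ones on which the regression is ill-conditioned. The standard
approach is to expand the estimator near the population values and to treat the
remaining samples separately. That second step cannot simply be omitted: on an
infinite population, the mean can be infinite even with bounded rewards,
features and importance ratios (Appendix~\ref{app:remarks}).

In this work, we prove both theorems by an argument that treats all samples
alike. It uses two observations: (1) on a finite population, the weighted least
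squares coefficient stays bounded whatever the weights are, and (2) the error of
this coefficient can be written exactly in terms of the \emph{population} Gram
matrix and the \emph{fitted} residuals. The first observation bounds those
residuals, so the second shows that the estimator is an i.i.d.\ average plus a
quadratically small remainder. The bias and variance then follow from the fourth
moment of a sample frequency. Both observations have precedents, described in
Section~\ref{sec:existing}. Our contribution is the proof obtained by combining
them.

\section{PROBLEM SETUP}

In this section, we recall the contextual bandit setting of \citet{liu2023}.

\textbf{Notation.} The population $\calU=\mathcal S\times\mathcal A$ is a finite
set of context-action pairs. Each unit $u=(s,a)$ has a fixed reward $r_u\in\RR$
and feature vector $\phi_u\in\RR^d$. For a context distribution $P$, a behavior
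policy $\pi_b$ and a target policy $\pi$, write
\[
p_u=P(s)\pi_b(a|s),\qquad q_u=P(s)\pi(a|s),\qquad
w_u=\frac{q_u}{p_u}=\frac{\pi(a|s)}{\pi_b(a|s)}.
\]
We want to estimate $J(\pi)=\sum_u q_ur_u$ from independent draws
$u_1,\dots,u_n\sim p$ and their rewards. The sample enters through the IS
estimate of $q$ and its error,
\[
\hat q_u=\frac{w_u}{n}\sum_{i=1}^n\mathbf 1\{u_i=u\},\qquad
\delta_u=\hat q_u-q_u,\qquad \Delta=\max_u|\delta_u|.
\]
Sums over $u$ run over $\calU$, and $\|\cdot\|$ is the Euclidean norm. The
population is fixed as $n\to\infty$. Constants may depend on $p,q,r,\phi$, but
not on $n$ or the sample.

\textbf{Nonstationary OPE.} In a piecewise stationary environment, $r$ is the
current reward function and the features are built from earlier data, for
example $\phi_u=(1,\hat r_u)^\top$ for an old reward prediction $\hat r$.
Inference is conditional on the earlier data, so it suffices to study a fixed
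$\phi$.

\section{BACKGROUND}

In this section, we define the estimator and review how estimators of this kind
have been analyzed.

\subsection{The Regression-Assisted DR Estimator}

Let $e_u(b)=r_u-\phi_u^\top b$ be the residual of a coefficient $b\in\RR^d$. For
weights $c\in[0,\infty)^{\calU}$, let $b_c$ be the minimizer of
$\sum_u c_ue_u(b)^2$ with the smallest norm. Then
\begin{equation}
\sum_u c_u\phi_u\,e_u(b_c)=0
\qquad\text{and}\qquad
b_c\in\operatorname{span}\{\phi_u:c_u>0\}.
\label{eq:normal}
\end{equation}
The first property is the system of normal equations. The second holds because
projecting $b$ onto this span does not change the objective.

The population coefficient is $\beta=b_q$ and the fitted coefficient is
$\hat\beta=b_{\hat q}$. The regression-assisted DR estimator is
\begin{equation}
\treg=\sum_u q_u\phi_u^\top\hat\beta+\sum_u\hat q_u\,e_u(\hat\beta).
\label{eq:reg}
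\end{equation}
For $\phi_u=1$ and $\hat q\ne0$, the second sum vanishes by
Eq~\eqref{eq:normal}, leaving the weighted IS (WIS) estimator
$\sum_u\hat q_ur_u/\sum_u\hat q_u$. This is Theorem~1 of \citet{liu2023}.

\citet{liu2023} assume that the sample Gram matrix
$\sum_u\hat q_u\phi_u\phi_u^\top$ is invertible, and Eq~\eqref{eq:reg} is
exactly their estimator whenever it is. For $d\ge2$, this matrix is singular
with positive probability, since all draws may coincide, so some convention is
needed. Appendix~\ref{app:remarks} shows that the results are unchanged if we
use any other bounded convention or condition on invertibility.

\subsection{Existing Arguments}
\label{sec:existing}

\textbf{Taylor linearization.} \citet{liu2023}, following
\citet[Section~6.6]{sarndal1992}, expand $\treg$ in the sample totals and the
entries of the sample Gram matrix, and take the expectation of the remainder.
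The classical justification for such a step is the delta method for moments
(\citealp[Section~27.7]{cramer1946}; \citealp{oehlert1992}). Written out, it has
four parts: a local expansion, a bound on how fast the estimator can grow with
$n$, a tail bound strong enough to offset that growth, and moment bounds for
sample means. We keep the last part and replace the other three by
Lemma~\ref{lem:bounded} and the identity in Eq~\eqref{eq:key}. In a related
problem with unbounded covariates, \citet{kelley2026} limit the effect of
unstable fits by capping the squared error.

\textbf{Exact identities for WIS.} The closest arguments concern the case
$\phi_u=1$. \citet{agapiou2017} show that the bias and mean squared error of WIS
are $O(n^{-1})$. A standard device in that literature is to divide by the
population normalizer and use the fact that WIS is a convex combination of
rewards. Eq~\eqref{eq:key} is a matrix version of this device.
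\citet{jeunen2026} expand the mean squared error of WIS using an exact remainder
with a random denominator, which they control by splitting the sample space and
applying Hoeffding's inequality.

\textbf{Bounded least squares solutions.} With general features, $\treg$ need
not be a convex combination of rewards. Our substitute is that $b_c$ is bounded
uniformly in $c$, a fact known from the study of interior point methods
\citep{dikin1974,stewart1989,todd1990,bental1990}; see \citet{wei1997} for
pseudoinverses. We prove the version we need by adapting the sign argument of
\citet{stewart1989}.

\textbf{Limits in distribution.} Once $\hat\beta$ is known to be consistent,
asymptotic normality and variance estimation follow from the usual Slutsky
argument for estimated control variates (\citealp{glynn2002};
\citealp[Section~2.1]{portier2019}). We use that argument for
Theorem~\ref{thm:ci}. It does not control the bias or the variance.

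\section{THEORETICAL ANALYSIS}

In this section, we state the results, which are Theorems~2 and~3 and
Corollary~1 of \citet{liu2023}. The assumptions and complete proofs are in
Appendix~\ref{app:proof}. Define
\[
t_e=\sum_u q_ue_u(\beta),\qquad
\sigma^2=\sum_u q_uw_u\,e_u(\beta)^2-t_e^2 .
\]

\begin{theorem}[Bias and variance]
\label{thm:main}
We have (1) $\EE[\treg]-J(\pi)=O(n^{-1})$, and (2)
$\VV(\treg)=\AV(\treg)+O(n^{-3/2})$, where
\[
\AV(\treg)=\frac{\sigma^2}{n}
=\frac1n\Bigg(\sum_{(s,a)\in\calU}P(s)\frac{\pi(a|s)^2}{\pi_b(a|s)}
\big(r_{s,a}-\phi_{s,a}^\top\beta\big)^2-t_e^2\Bigg).
\]
\end{theorem}

The original statement has the error term $o(n^{-1})$ in part (2).

\paragraph{Variance estimation.} For $n\ge2$, the variance estimator of
\citet{liu2023} is
\[
\hat\VV=\frac1{n(n-1)}\Bigg[\sum_{i=1}^n\big(w_{u_i}e_{u_i}(\hat\beta)\big)^2
-n\hat t_e^{\,2}\Bigg],
\qquad
\hat t_e=\frac1n\sum_{i=1}^n w_{u_i}e_{u_i}(\hat\beta).
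\]

\begin{theorem}[Consistency and asymptotic normality]
\label{thm:ci}
We have $n\hat\VV\overset{p}\to\sigma^2$. If $\sigma^2>0$, then
$(\treg-J(\pi))/\hat\VV^{1/2}\overset{D}\to\mathcal N(0,1)$.
\end{theorem}

The condition $\sigma^2>0$ is implicit in \citet{liu2023}, whose proof divides
by $\AV(\treg)^{1/2}$. It cannot be dropped: for constant rewards, $\phi_u=1$
and $\pi=\pi_b$, the ratio is always $0/0$. Theorem~\ref{thm:ci} immediately
gives a CI.

\begin{corollary}
Suppose $\sigma^2>0$, let $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$
quantile of $\mathcal N(0,1)$. The interval $\treg\pm z\hat\VV^{1/2}$ contains
$J(\pi)$ with probability tending to $1-\alpha$.
\end{corollary}

\section{EXTENSION TO REINFORCEMENT LEARNING}

The proofs never use the fact that a unit is a context-action pair. In a finite
Markov decision process with a finite horizon, let $\calU$ be the set of
trajectories with positive probability under $\pi_b$, and suppose it contains
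those with positive probability under $\pi$. Let $p_u$ and $q_u$ be the two
trajectory probabilities, $r_u$ the return, and $\phi_u$ a feature vector of the
initial state. Then $w_u$ is the product of the per-step importance ratios, and
Eq~\eqref{eq:reg} is the reinforcement learning estimator of \citet{liu2023},
with its coefficient fitted using these weights. If
$\sum_uq_u\phi_u\phi_u^\top$ is invertible, both theorems hold with
$\AV(\treg)=\sigma^2/n$.

\section{CONCLUSION}

We derived the bias, variance and large sample CI of the regression-assisted DR
estimator from a deterministic bound that holds on every sample. The only matrix
inverted in the proof is a fixed one. As in the original theorem, the constants
are not explicit, and the results do not cover a population or feature dimension
that grows with $n$.

\appendix

\section{TECHNICAL DETAILS}
\label{app:proof}

Both theorems are proved under two assumptions:
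\begin{enumerate}
\item $\calU$ is finite and $p_u>0$ for every $u$.
\item The population Gram matrix $A=\sum_uq_u\phi_u\phi_u^\top$ is invertible.
\end{enumerate}
Both follow from the assumptions of \citet{liu2023}. The first is part of their
setting. The second holds as soon as one sample Gram matrix is invertible,
because the $\phi_u$ with $\hat q_u>0$ then span $\RR^d$, and $\hat q_u>0$
implies $q_u>0$.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}[The coefficient is bounded]
\label{lem:bounded}
$\sup_c\|b_c\|<\infty$, where $c$ ranges over $[0,\infty)^{\calU}$.
\end{lemma}

\begin{proof}
Otherwise, by compactness of the unit sphere, there is a sequence of weight
vectors along which $\|b_c\|\to\infty$ and $b_c/\|b_c\|$ converges to a unit
vector $v$. Along it, $e_u(b_c)/\|b_c\|\to-\phi_u^\top v$ for each $u$. Since
$\calU$ is finite, some $c$ in the sequence satisfies
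\[
v^\top b_c>0
\qquad\text{and}\qquad
(\phi_u^\top v)\,e_u(b_c)<0\ \text{ for all $u$ with }\phi_u^\top v\ne0 .
\]
The normal equations give $\sum_uc_u(\phi_u^\top v)\,e_u(b_c)=0$. No term is
positive, so every term is zero. Hence $\phi_u^\top v=0$ whenever $c_u>0$. But
$b_c$ lies in the span of these $\phi_u$, so $v^\top b_c=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Eq~\eqref{eq:normal}, both $\sum_uq_u\phi_ue_u(\beta)$ and
$\sum_u\hat q_u\phi_ue_u(\hat\beta)$ are zero. Replacing the first by the second
gives
\begin{equation}
A(\hat\beta-\beta)
=\sum_uq_u\phi_ue_u(\beta)-\sum_uq_u\phi_ue_u(\hat\beta)
=\sum_u\delta_u\phi_ue_u(\hat\beta).
\label{eq:key}
\end{equation}
The matrix $A$ is fixed and invertible, and the residuals $e_u(\hat\beta)$ are
bounded by Lemma~\ref{lem:bounded}. So there is a constant $C$ such that, on
every sample,
\begin{equation}
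\|\hat\beta-\beta\|\le C\Delta .
\label{eq:lipschitz}
\end{equation}
Subtracting $J(\pi)=\sum_uq_ur_u$ from Eq~\eqref{eq:reg}, we get
\begin{equation}
\treg-J(\pi)=\sum_u\delta_ue_u(\hat\beta)
=\underbrace{\sum_u\delta_ue_u(\beta)}_{L}
+\underbrace{\sum_u\delta_u\phi_u^\top(\beta-\hat\beta)}_{R}.
\label{eq:split}
\end{equation}

The term $L=\frac1n\sum_i\big(w_{u_i}e_{u_i}(\beta)-t_e\big)$ is an average of
i.i.d.\ variables with mean zero and variance $\sigma^2$. Thus $\EE[L]=0$ and
$\VV(L)=\sigma^2/n$.

For the remainder, Eq~\eqref{eq:lipschitz} gives
$|R|\le C\Delta^2\sum_u\|\phi_u\|$. Each $\delta_u$ is an average of $n$
independent copies of $X=w_u(\mathbf 1\{u_1=u\}-p_u)$, which has mean zero and
satisfies $|X|\le w_u$. Hence
\[
\EE[\delta_u^4]=\frac{n\EE[X^4]+3n(n-1)(\EE[X^2])^2}{n^4}\le\frac{3w_u^4}{n^2}.
\]
Since $\Delta^4\le\sum_u\delta_u^4$, it follows that
\begin{equation}
\EE[\Delta^4]=O(n^{-2})\qquad\text{and}\qquad\EE[R^2]=O(n^{-2}).
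\label{eq:moments}
\end{equation}
The Cauchy--Schwarz inequality now gives both claims:
\[
\EE[\treg]-J(\pi)=\EE[R]=O(n^{-1}),\qquad
\VV(\treg)-\frac{\sigma^2}{n}=2\Cov(L,R)+\VV(R)=O(n^{-3/2}).
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}

\begin{proof}[Proof of consistency]
Consider the polynomial
$F(c,b)=\sum_uc_uw_ue_u(b)^2-\big(\sum_uc_ue_u(b)\big)^2$. By definition,
$(n-1)\hat\VV=F(\hat q,\hat\beta)$ and $\sigma^2=F(q,\beta)$.
Eqs~\eqref{eq:lipschitz} and~\eqref{eq:moments} give
$(\hat q,\hat\beta)\overset{p}\to(q,\beta)$, so
$n\hat\VV\overset{p}\to\sigma^2$ by continuity of $F$.
\end{proof}

\begin{proof}[Proof of asymptotic normality]
In Eq~\eqref{eq:split}, $\sqrt n\,L\overset{D}\to\mathcal N(0,\sigma^2)$ by the
central limit theorem for i.i.d.\ variables, and $\sqrt n\,R\overset{p}\to0$ by
Eq~\eqref{eq:moments}. Divide their sum by
$(n\hat\VV)^{1/2}\overset{p}\to\sigma>0$ and apply Slutsky's theorem. The ratio
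may be defined arbitrarily on the event $\hat\VV=0$, whose probability tends to
zero.
\end{proof}

\section{REMARKS ON THE ASSUMPTIONS}
\label{app:remarks}

The proofs above do not rely on this section.

\paragraph{Other conventions for singular samples.}
Let $G$ be the event that the sample Gram matrix is invertible. If every unit is
drawn at least once, then $\hat q$ and $q$ have the same support and $G$ holds.
So $\Pr(G^c)\le\sum_u(1-p_u)^n$, which is exponentially small. Also, $\treg$ is
bounded by a constant, by Lemma~\ref{lem:bounded} and $0\le\hat q_u\le w_u$.
Suppose we replace $\treg$ and $\hat\VV$ on $G^c$ by any uniformly bounded
values, or condition on $G$. Then the first two moments of $\treg$, and the
probability of any event concerning $(\treg,\hat\VV)$, change by
$O(\Pr(G^c))$. Both theorems therefore hold under each of these readings of the
invertibility assumption.

\paragraph{Why finiteness matters.}
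Take a single action and contexts $j=1,2,\dots$ with $p_j=q_j=2^{-j}$, $r_j=1$
and $\phi_j=2^{-j^2}$. Rewards, features and importance ratios are bounded, and
every sample Gram matrix is invertible. With probability $2^{-jn}$, all $n$
draws equal $j$. In that case $\hat\beta=2^{j^2}$ and $\treg=\mu2^{j^2}$, where
$\mu=\sum_kq_k\phi_k>0$. Hence
\[
\EE|\treg|\ge\mu\sum_{j\ge1}2^{j^2-jn}=\infty\qquad\text{for every }n .
\]
This example lies outside the setting of \citet{liu2023} and does not contradict
their theorem. It shows that bounded data and invertibility alone do not justify
taking the expectation of a Taylor remainder. In our proof,
Lemma~\ref{lem:bounded} is what excludes this behavior.

\end{document}
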